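# The Exact Long-Term Tail Decay of the Last Iterate of SGD in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that no iterate of non-convex SGD is approximately stationary is known to decay almost exponentially in the number of iterations $t$. A training run, however, returns its last iterate. We determine the tail of that iterate exactly, instance by instance, for costs with non-degenerate critical points and state-dependent sub-Gaussian noise. First, for the step-size $a/\sqrt{t+1}$ we prove a full large deviations principle with decay rate $\sqrt t$. Its rate function combines the cost of climbing the landscape with the cost of lingering at a saddle point. Next, for step-sizes of order $t^{-\beta}$ we find a phase transition: the decay rate is $t^{\min\{\beta,1-\beta\}}$, with an explicit constant in each regime. Finally, when the noise has a Gaussian component, we optimize over all deterministic step-size schedules, including non-monotone and horizon-dependent ones. The smallest achievable failure probability is $e^{-(\kappa+o(1))\sqrt t}$, where $\kappa$ is an explicit function of the barriers and saddle curvatures and is the same for all small error thresholds. An inverse-square-root type schedule followed by a short cooldown attains it. Thus a single saddle point rules out exponential tails, however the step-size is scheduled.

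## 1 Introduction

Training a learning model amounts to solving
$$\min_{x\in\mathbb R^d} f(x)$$
for a non-convex cost $f$, usually by one long run of stochastic gradient descent (SGD). The reliability of the run is measured by the probability that it misses a fixed error threshold $\epsilon$ after $t$ iterations.

Armacki et al. (2026) asked how fast this probability can decay. For the best iterate, measured by $F_t=\min_{k\le t}\|\nabla f(x_k)\|^2$, they proved an upper bound with decay rate $t/\log t$ and a lower bound with rate $t$ on one instance. They left open a full large deviations principle (LDP), in which the two bounds match.

Selecting the best iterate requires exact gradients, which SGD does not have. The failure probability of the model that is actually returned is
$$P_t(\epsilon):=\mathbb P\big(\|\nabla f(x_t)\|^2>\epsilon\big).$$
Non-convexity affects the two quantities very differently. A run that waits at a saddle point and slides off just before time $t$ is a success for $F_t$ and a failure for $x_t$. This leads to our question.

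> *What is the exact long-term tail of the iterate returned by non-convex SGD, and how small can any step-size schedule make it?*

Table 1 places our answers among earlier results.

**Table 1.** Long-term tails of SGD. A decay rate $n_t$ refers to probabilities of the form $e^{-Cn_t}$.

| Work | Cost | Output | Type of result | Decay rate |
|---|---|---|---|---|
| Liu et al. (2023) | non-convex | best | upper bound | $\sqrt t$ |
| Armacki et al. (2026) | non-convex | best | LDP upper bound | $t/\log t$ |
| Bajović et al. (2023) | strongly convex | last | LDP upper bound, exact for quadratics | $t$ |
| van Parys (2026) | convex | average | exact minimax exponent | $t$ |
| Theorem 1 | non-convex | last | exact exponent, full LDP for $\beta\le\frac12$ | $t^{\min\{\beta,1-\beta\}}$ |
| Theorem 2 | non-convex | last | exact optimum over all schedules | $\sqrt t$ |

### 1.1 Contributions

- We prove a full LDP for the last iterate under step-sizes $a(t+1)^{-\beta}$ with $\beta\le 1/2$. This includes the schedule of Armacki et al. (2026). The noise may be discrete and state-dependent, as mini-batch noise is. Neither the noise nor the gradients need to be bounded.
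- For every $\beta\in(0,1)$ we obtain the exact logarithmic asymptotics of $P_t(\epsilon)$. For $\beta<1/2$, the cheapest way to fail is a late climb out of a minimum. For $\beta>1/2$, it is to spend almost the whole run at a saddle.
- We solve the step-size design problem for this criterion. No schedule beats $e^{-(\kappa+o(1))\sqrt t}$, and we construct one that attains it. Both bounds hold on every instance satisfying our assumptions.

### 1.2 Literature Review

**High-probability guarantees.** Under sub-Gaussian noise, Liu et al. (2023) bound the average squared gradient norm along a run. Another line of work shows that stochastic approximation almost surely does not converge to a strict saddle (Pemantle, 1990; Mertikopoulos et al., 2020). Neither identifies the exponent of $P_t(\epsilon)$.

**Large deviations guarantees.** Sample-path large deviations for stochastic approximation go back to Kushner (1984); see Hult et al. (2025) for a recent treatment. Such path-level LDPs concern windows in which the step-sizes have a bounded sum. Bajović et al. (2023) treat the last iterate for strongly convex costs. Azizian et al. (2024) describe the invariant measure of non-convex SGD with a small constant step-size, using the theory of Freidlin and Wentzell (2012).

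**Step-size design.** Van Parys (2026) finds the optimal failure exponent in non-smooth convex optimization. Catoni (1992) studies horizon-dependent cooling schedules for simulated annealing. Ozgul et al. (2026) show that step-size decay can accelerate global optimization. Inverse-square-root schedules with a cooldown are used in practice (Zhai et al., 2022).

**Technical challenges and novelty.** We use several known ideas. The quasi-potential and the decomposition into excursions are due to Freidlin and Wentzell. Smoothing Lipschitz subsolutions is standard in weak KAM theory (Fathi and Siconolfi, 2004). The sum of the unstable eigenvalues is the classical escape rate from a hyperbolic point (Bowen and Ruelle, 1975; Kifer, 1980), and our volume estimate uses Hadamard's graph transform.

Two difficulties are specific to our problem. First, waiting at a saddle has zero action, so a sample-path LDP does not see its cost. Over a whole run this cost is of leading order, and it must be combined with the action without losing constants. Second, an arbitrary schedule has no scaling limit. We handle this with a volume argument that needs no regularity of the steps, and by averaging over the time at which the run climbs to a saddle.

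**Paper organization.** Section 2 introduces the model, Section 3 states the results, Section 4 compares them with prior work and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $B_r(x)$ for the open Euclidean ball, $|D|$ for the volume of $D$, and $x_+=\max\{x,0\}$. The relation $a_t\sim b_t$ means $a_t/b_t\to1$, and $a_t\asymp b_t$ means that the ratio stays between two positive constants. The positive constants $C$ and $\delta$ may change from line to line and never depend on $t$.

## 2 Preliminaries

Subsection 2.1 describes the algorithm and Subsection 2.2 defines the objects in our rate functions.

### 2.1 The Oracle Model and SGD

Let $\xi_1,\xi_2,\dots$ be independent samples with law $\mathcal D$, and let $g(x,\xi)=\nabla f(x)+z(x,\xi)$ be the stochastic gradient. SGD is the recursion
$$x_{k+1}=x_k-\alpha_k\,g(x_k,\xi_k),$$
with deterministic step-sizes $\alpha_k>0$. We call $S_k=\sum_{j<k}\alpha_j$ the *clock*. It is the gradient flow time elapsed at iteration $k$.

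Let $\mathcal C$ be the set of critical points of $f$, let $\mathcal M$ be the set of local minima, and let $\mathcal S=\mathcal C\setminus\mathcal M$. We call the points of $\mathcal S$ saddles, local maxima included. Define
$$\Lambda_c=\sum_{i=1}^d\big(-\lambda_i(\nabla^2f(c))\big)_+,\qquad \Lambda_\star=\min_{c\in\mathcal S}\Lambda_c,$$
where $\lambda_i$ denotes the $i$-th eigenvalue.

### 2.2 Large Deviations Principle and the Quasi-Potential

The sequence $\{x_t\}$ satisfies the *full LDP* with decay rate $n_t$ and lower semi-continuous rate function $I$ if, for every Borel set $B$,
$$-\inf_{B^\circ}I\le\liminf_{t\to\infty}\frac{\log\mathbb P(x_t\in B)}{n_t}\le\limsup_{t\to\infty}\frac{\log\mathbb P(x_t\in B)}{n_t}\le-\inf_{\overline B}I.$$

SGD departs from the gradient flow when its samples look as if they came from another law $\nu$. Write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\mathcal D$, and put $g_\nu(x)=\int g(x,\xi)\,\nu(d\xi)$.

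A *control* is a piecewise constant family $(\nu_s)_{0\le s<T}$ of laws with finite relative entropy, with any duration $T\ge0$. Its *trajectories* solve $\dot\gamma_s=-g_{\nu_s}(\gamma_s)$, and its *action* is $\int_0^T\mathrm{KL}(\nu_s)\,ds$. The *quasi-potential* from $c\in\mathcal C$ to $y\in\mathbb R^d$ is
$$V(c,y)=\lim_{\rho\downarrow0}\ \inf\Big\{\int_0^T\mathrm{KL}(\nu_s)\,ds:\ \gamma_0\in B_\rho(c),\ \gamma_T\in B_\rho(y)\Big\}\in[0,\infty].$$
We also use the barrier of a saddle $c$ and the barrier of the failure set,
$$V_c=\min_{m\in\mathcal M}V(m,c),\qquad U(\epsilon)=\inf\big\{V(m,y):\ m\in\mathcal M,\ \|\nabla f(y)\|^2>\epsilon\big\}.$$

## 3 Main Results

Subsection 3.1 lists the assumptions, Subsection 3.2 treats polynomial step-sizes, and Subsection 3.3 optimizes over all schedules.

### 3.1 Assumptions

**Assumption 1.** The initialization $x_1$ is independent of the samples and has a density bounded away from zero on bounded sets. Moreover, $\mathbb Ee^{\lambda\|x_1\|^2}<\infty$ for some $\lambda>0$.

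Any non-degenerate Gaussian initialization qualifies.

**Assumption 2.** The cost is $C^2$ and bounded below, its Hessian is invertible at every critical point, and $\mathcal S\ne\emptyset$. As $\|x\|\to\infty$, either $\|\nabla f(x)\|\to\infty$, or $\|\nabla f(x)\|$ stays bounded and bounded away from zero.

It follows that $\mathcal C$ is finite. By the mountain pass theorem, a saddle exists whenever there are two local minima.

**Assumption 3.** For each $\xi$, the map $g(\cdot,\xi)$ is $C^1$ and $L$-Lipschitz. For all $x$ and $p$, we have $\mathbb Ee^{\langle p,z(x,\xi)\rangle}\le e^{\sigma^2\|p\|^2/2}$. The covariance of $z(c,\xi)$ is positive definite for each $c\in\mathcal C$.

Mini-batch gradients of $C^2$, smooth and Lipschitz losses satisfy the first two conditions, with or without weight decay. The last assumption is used only for Theorem 2.

**Assumption 4.** We have $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. For some $\pi_0>0$ and every $x$, the noise $z(x,\xi)$ has a density that is at least $\pi_0e^{-\|z\|^2/\pi_0}$.

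The density condition holds once an independent Gaussian vector of arbitrarily small variance is added to the stochastic gradient.

### 3.2 Large Deviations Principle for the Last Iterate

Below, $\epsilon_0>0$ is a constant that depends only on the cost and the oracle.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha_k=a(k+1)^{-\beta}$, with $0<a\le1/L$ and $\beta\in(0,1)$.*

1. *If $\beta<1/2$, then $\{x_t\}$ satisfies the full LDP with decay rate $t^\beta$ and rate function*
$$I(y)=\frac1a\min_{m\in\mathcal M}V(m,y).$$
2. *If $\beta=1/2$, then $\{x_t\}$ satisfies the full LDP with decay rate $\sqrt t$ and rate function*
$$I(y)=\min_{c\in\mathcal C}\Big\{2a\Lambda_c+\frac{V(c,y)}a\Big\}.$$
3. *If $\beta>1/2$, then for every $\epsilon\in(0,\epsilon_0)$,*
$$\lim_{t\to\infty}\frac{\log P_t(\epsilon)}{t^{1-\beta}}=-\frac{a\Lambda_\star}{1-\beta}.$$

For the failure probability, one formula covers all three regimes.

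**Corollary 1.** *Under the conditions of Theorem 1, for every $\epsilon\in(0,\epsilon_0)$ at which the non-decreasing function $U$ is continuous,*
$$\log P_t(\epsilon)\sim-\min\Big\{\Lambda_\star S_t,\ \frac{U(\epsilon)}{\alpha_t}\Big\}.$$

**On the rate function.** To end near $y$, the run can wait at a critical point $c$ and travel to $y$ at the last moment. Waiting costs $\Lambda_c$ per unit of clock, and travelling costs $V(c,y)/\alpha_t$. The theorem shows that no more complicated history is cheaper.

**On the phase transition.** Small steps suppress the noise, but they also slow the escape from saddles. The two effects balance at $\beta=1/2$. For the step-size $a/\sqrt{t+1}$, the exponent is $\min\{2a\Lambda_\star,U(\epsilon)/a\}$. This is at most $\sqrt{2\Lambda_\star U(\epsilon)}$, which vanishes as $\epsilon\to0$.

### 3.3 The Sharpest Tail Over All Step-Size Schedules

Under Assumption 4, every $V_c$ lies in $(0,\infty)$. Define
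$$h(u)=\max_{c\in\mathcal S}\frac{(1-\Lambda_cu)_+}{V_c},\qquad \kappa=\Big(\int_0^\infty h(u)\,du\Big)^{-1/2}.$$
For a large horizon $t$, put $N=\kappa\sqrt{t-2t^{3/4}}$ and $u_k=(1/\Lambda_\star-S_k/N)_+$. Define a schedule recursively by
$$\frac1{\alpha_k}=\begin{cases}L+Nh(u_k),&u_k>0,\\[2pt] 1/\alpha_{k-1}+t^{-1/8},&u_k=0.\end{cases}\tag{1}$$

**Theorem 2.** *Let Assumptions 1–4 hold. For every $\epsilon\in(0,\epsilon_0)$,*
$$\lim_{t\to\infty}\ \frac1{\sqrt t}\,\log\ \inf_{\alpha_1,\dots,\alpha_{t-1}\in(0,1/L]}P_t(\epsilon)=-\kappa.$$
*The schedule (1) attains this limit for all such $\epsilon$ simultaneously.*

**On the decay rate.** The schedules in the infimum may depend on the horizon, the threshold, the cost and the noise law. They include warm-up, cosine, step-decay and cyclic schedules. With the best of them, reaching failure probability $\delta$ takes $(1+o(1))\,\kappa^{-2}\log^2(1/\delta)$ iterations as $\delta\to0$.

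**On the optimal schedule.** Suppose one saddle $c$ minimizes both $\Lambda_c$ and $V_c$. Then
$$\kappa=\sqrt{2\Lambda_cV_c},$$
and (1) uses $\alpha_k\sim\sqrt{V_c/(2\Lambda_ck)}$ until a cooldown of about $2t^{3/4}$ steps. The first phase makes climbing to the saddle and waiting there equally unlikely at all starting times. The cooldown suppresses last-moment climbs, which is why $\epsilon$ disappears from the exponent.

For example, take a one-dimensional double well with additive $\mathcal N(0,\sigma^2)$ noise, and let $D$ be the smaller of its two barrier heights. Then $V_c=2D/\sigma^2$ and $\kappa=2\sqrt{|f''(c)|D}/\sigma$.

**On the initialization.** Random initialization matters for Theorem 2. From a fixed point inside a basin, a horizon-dependent schedule could take tiny steps throughout and face only a local problem.

## 4 Comparison with State-Of-The-Art

**Results for the best iterate.** Consider bounded noise, bounded gradients and the step-size $a/\sqrt{t+1}$. Armacki et al. (2026) show that $\mathbb P(F_t>\epsilon)$ decays at rate at least $t/\log t$, from any fixed initialization. Theorem 1 shows that the returned iterate has rate exactly $\sqrt t$. Their lower bound concerns one convex instance, whereas our upper and lower bounds agree on each instance, including the constant.

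**Results for convex costs.** Bajović et al. (2023) obtain decay rate $t$ for the last iterate under strong convexity. Van Parys (2026) obtains the optimal constant at that rate for an averaged method on convex costs. Theorem 2 solves a corresponding design problem for the last iterate in the presence of saddles, where the rate itself drops to $\sqrt t$.

**Results for a constant step-size.** Azizian et al. (2024) let time tend to infinity first. The process then equilibrates between basins, and its rate function involves minimum-weight spanning trees. Under polynomial decay, every local minimum has rate zero. At $\beta=1/2$, the Hessians at the saddles enter the rate function.

**On the assumptions.** Exact constants need more structure than upper bounds do. We require non-degenerate critical points and light tails, and our limits are taken for a fixed instance. Theorem 2 does not cover step-sizes that adapt to the observed gradients.

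## 5 Conclusion

We determined the long-term tail of the last iterate of non-convex SGD and the best tail that a step-size schedule can achieve. Both are governed by the competition between climbing barriers and lingering at saddles. Open directions include a full rate function for $\beta>1/2$, manifolds of critical points, and clipped methods under heavy-tailed noise.

## Appendix A. Introduction

Appendix B collects the intermediate results. Appendix C proves Theorem 1 and Corollary 1, and Appendix D proves Theorem 2. Assumptions 1–3 are in force throughout.

We normalize $\inf f=0$ and put
$$\phi_0=f/\sigma^2,\qquad \mathcal N_\rho=\bigcup_{c\in\mathcal C}B_\rho(c),\qquad H(x,p)=\log\mathbb Ee^{-\langle p,g(x,\xi)\rangle}.$$
We use the following facts without further comment.

- The norm $\|\nabla f\|$ is bounded away from zero off $\mathcal N_\rho$. Following the gradient flow from $x$ until it enters $\mathcal N_1$ therefore gives $f(x)\ge\delta\|x\|-C$.
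- Sub-Gaussianity gives $\log\mathbb Ee^{\lambda\|z(x,\xi)\|^2}\le C\lambda$ for small $\lambda\ge0$, uniformly in $x$.
- The function $H$ is continuous, convex in $p$, and $L\|p\|$-Lipschitz in $x$.

Assumption 3 also gives
$$H(x,\nabla\phi_0(x))\le-\frac{\|\nabla f(x)\|^2}{2\sigma^2}.\tag{2}$$
The entropy inequality $\int\varphi\,d\nu\le\mathrm{KL}(\nu)+\log\mathbb Ee^\varphi$ yields $\int\|z(x,\xi)\|^2\,d\nu\le C(1+\mathrm{KL}(\nu))$, as well as
$$-\langle p,g_\nu(x)\rangle\le\mathrm{KL}(\nu)+H(x,p).\tag{3}$$
Equality holds in (3) for $\nu\propto e^{-\langle p,g(x,\cdot)\rangle}\mathcal D$.

## Appendix B. Intermediate Results

### B.1 The quasi-potential and tightness

**Lemma 1.** *Let $c,c'\in\mathcal C$.*

1. *For every $\eta>0$ there is $\rho>0$ such that any point of $B_\rho(c)$ can be steered to any other in time one, by a constant control with $\mathrm{KL}\le\eta$.*
2. *The function $V(c,\cdot)$ is lower semi-continuous, $V(c,c)=0$, and $V(c,y)\le V(c,c')+V(c',y)$.*
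3. *If $\phi\in C^1$ and $H(x,\nabla\phi(x))\le0$ for all $x$, then $V(c,y)\ge\phi(y)-\phi(c)$. Moreover, $\inf_{y\notin B_r(m)}V(m,y)>0$ for all $m\in\mathcal M$ and $r>0$.*
4. *Under Assumption 4, $V$ is finite.*

*Proof.* 1. Let $A=\nabla^2f(c)$, let $\Sigma$ be the noise covariance at $c$, and let $\nu^p\propto e^{-\langle p,g(c,\cdot)\rangle}\mathcal D$. The endpoint $\gamma_1$ of the trajectory from $x$ under $\nu^p$ is $C^1$ in $(x,p)$. At $(c,0)$, its derivative in $p$ is the invertible matrix $\big(\int_0^1e^{-sA}ds\big)\Sigma$. Apply the inverse function theorem to $(x,p)\mapsto(x,\gamma_1)$, and note that $\mathrm{KL}(\nu^p)\to0$ as $p\to0$.

2. The first two claims follow from the definition. For the third, join two trajectories near $c'$ using part 1.

3. By (3), $\frac d{ds}\phi(\gamma_s)\le\mathrm{KL}(\nu_s)$, which gives the first claim. For the second, we may take $r$ small. A trajectory from near $m$ to near $y$ crosses the sphere $\partial B_{r/2}(m)$, on which $\phi_0\ge\phi_0(m)+\delta$. Apply the same inequality to $\phi_0$ up to the crossing time.

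4. For $x$ and $v$ in bounded sets, reweight $\mathcal D$ by a bounded function of $g(x,\xi)$ so that $g(x,\xi)$ becomes uniform on $B_1(-v)$. Then $g_\nu(x)=-v$ and $\mathrm{KL}(\nu)\le C$. Use these laws, with $v=y-c$, on a mesh of the segment $[c,y]$. By Gronwall's inequality, the endpoint at time one tends to $y$ as the mesh is refined. ∎

**Lemma 2.** *There is a constant $C_1$ for which the following hold.*

1. *Let $0<8b<\liminf_{\|x\|\to\infty}\|\nabla f(x)\|^2$. There is $R_b\ge0$ such that, if $\lambda>0$ and $\alpha_l\le\min\{1/L,\,1/(C_1\lambda),\,b/C_1\}$ for $j\le l<k$, then*
$$\mathbb E[e^{\lambda f(x_k)}\mid x_j]\le e^{\lambda(f(x_j)-b(S_k-S_j))}+ke^{\lambda R_b}.\tag{4}$$
2. *Let $\alpha_k\le1/L$ be non-increasing, with $\alpha_k\sim ak^{-\beta}$ and $\beta\in(0,1)$. For each $M$ there is $R$ such that $\mathbb P(f(x_k)>R)\le\exp(-Mk^{\min\{\beta,1-\beta\}})$ for large $k$.*
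3. *If $\|\nabla f\|\to\infty$, then $\mathbb P(\|x_k\|\le C\log(k+1))\ge1/2$ for all $k$ and all schedules in $(0,1/L]$.*

*Proof.* For $\alpha\le1/L$, smoothness gives
$$f(x-\alpha g)-f(x)\le-\tfrac\alpha2\|\nabla f(x)\|^2-\alpha(1-\alpha L)\langle\nabla f(x),z\rangle+\tfrac{L\alpha^2}2\|z\|^2.$$
By Cauchy–Schwarz, for a suitable $C_1$ and $C_1\lambda\alpha\le1$,
$$\log\mathbb Ee^{\lambda(f(x-\alpha g)-f(x))}\le-\tfrac{\lambda\alpha}4\|\nabla f(x)\|^2+C_1\lambda\alpha^2.$$
Off the compact set $\{\|\nabla f\|^2\le8b\}$, the right side is at most $-\lambda\alpha b$. Hence $\mathbb Ee^{\lambda f(x-\alpha g)}\le e^{\lambda f(x)-\lambda\alpha b}+e^{\lambda R_b}$, and iterating gives (4).

If $\|\nabla f\|\to\infty$, take $b\ge C_1/L$ and $\lambda$ small. Then (4) applies from $j=1$ and gives $\mathbb Ee^{\lambda f(x_k)}\le Ck$. Part 3 follows from Markov's inequality.

For part 2, we first note that $\mathbb Ee^{\lambda f(x_k)}\le Ck$ can be arranged with $\lambda b$ arbitrarily large. If $\|\nabla f\|\to\infty$, we increase $b$. If $\nabla f$ is bounded, $f(x_i)$ has all exponential moments for each fixed $i$. We then increase $\lambda$ and apply (4) from a large fixed index.

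Now let $j=\lceil k/2\rceil$, so that $S_k-S_j\asymp k^{1-\beta}$. The event $f(x_j)>b(S_k-S_j)$ has probability at most $Cke^{-\lambda b(S_k-S_j)}$. On its complement, apply (4) with $\lambda'=1/(C_1\alpha_j)\asymp k^\beta$. This gives $\mathbb P(f(x_k)>R\mid x_j)\le(k+1)e^{-\lambda'(R-R_b)}$. Choose $\lambda b$ large, and then $R$ large. ∎

### B.2 Excursions between critical points

Call $\phi$ a *$\rho$-test function* if $\phi=\theta\phi_0+\psi$, where $\theta>0$ and $\nabla\psi$ is bounded and Lipschitz, and if for some $\delta>0$,
$$H(x,\nabla\phi(x))\le-\delta\big(1+\|\nabla f(x)\|^2\big)\qquad\text{for all }x\notin\mathcal N_\rho.$$
By (2), $\phi_0$ is a $\rho$-test function for every $\rho$. Let $E_{ij}$ be the event that $x_k\notin\mathcal N_\rho$ for all $i<k<j$.

**Lemma 3.** *For each $\rho$-test function $\phi$ there are $C,\delta,\bar\alpha>0$ such that, if $\mu>0$ and $\alpha_k\le\min\{\bar\alpha,1/\mu\}$ for $i\le k<j$, then*
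$$\mathbb E\big[e^{\mu\phi(x_j)}\mathbf 1_{E_{ij}}\mid x_i\big]\le Ce^{\mu\phi(x_i)-\delta\mu(S_j-S_i)}.$$

*Proof.* With $p=\nabla\phi(x)$, we have
$$\Delta:=\frac{\phi(x-\alpha g)-\phi(x)}\alpha\le-\langle p,g\rangle+C\alpha\big(\|\nabla f(x)\|^2+\|z\|^2\big).$$
The function $G(p)=\log\mathbb Ee^{-\langle p,z\rangle}$ is convex and non-negative. For $\alpha\le 1$ it follows that
$$G\big((1+\sqrt\alpha)p\big)\le G(p)+\sqrt\alpha\,G(2p)\le G(p)+2\sqrt\alpha\,\sigma^2\|p\|^2.$$
Hölder's inequality with exponents $1+\sqrt\alpha$ and $1+1/\sqrt\alpha$ now gives, for small $\alpha$,
$$\log\mathbb Ee^\Delta\le H(x,p)+C\sqrt\alpha\,\big(1+\|\nabla f(x)\|^2\big).$$
This is at most $-\delta$ off $\mathcal N_\rho$, and at most $C$ on $\mathcal N_\rho$. Since $\mu\alpha\le1$, Jensen's inequality gives $\mathbb Ee^{\mu\alpha\Delta}\le(\mathbb Ee^\Delta)^{\mu\alpha}$. Iterate, noting that on $E_{ij}$ only the first step can start in $\mathcal N_\rho$. ∎

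**Lemma 4.** *Let $c\in\mathcal C$, $y\in\mathbb R^d$ and $v<V(c,y)$. For every small $\rho$ there is a $\rho$-test function with $\inf_{B_\rho(y)}\phi-\sup_{B_\rho(c)}\phi\ge v$.*

*Proof.* A *relaxed path* is a finite concatenation of trajectories and straight segments, where the segments take no time. Its cost is its action plus $K$ times the total length of its segments. Let $W_K(x)$ be the infimal cost from $c$ to $x$. Then $W_K$ is $K$-Lipschitz and $W_K(c)=0$.

*Step 1: $\sup_KW_K(y)\ge V(c,y)$.* Suppose $\sup_KW_K(y)<w<\infty$. For each $K$, take a relaxed path from $c$ to $y$ with cost at most $w$. Its segments have total length at most $w/K$. Along its trajectories, (2) and (3) give
$$\tfrac d{ds}\phi_0(\gamma_s)\le\mathrm{KL}(\nu_s)-\|\nabla f(\gamma_s)\|^2/(2\sigma^2).$$
While the path is in the compact set $\{\phi_0\le\phi_0(c)+w+1\}$, the segments raise $\phi_0$ by $O(1/K)$ in total. For large $K$ the path therefore never leaves this set, and $\int\|\nabla f(\gamma_s)\|^2ds\le C$. Thus the time spent outside $\mathcal N_\rho$ is at most some $T_\rho$ that does not depend on $K$.

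Keep the piece of the path from its last visit to $\overline B_\rho(c)$ until it first reaches another ball $\overline B_\rho(c')$. Resume at its last visit to that ball, and continue in this way until $y$. This gives at most $|\mathcal C|$ pieces, each of duration at most $T_\rho$.

Deleting the segments from a piece moves its endpoint by at most $e^{LT_\rho}w/K$, which is less than $\rho$ for large $K$. Reconnect the pieces by Lemma 1(1). The result is a trajectory from $\overline B_\rho(c)$ to $B_\rho(y)$ with action at most $w+o(1)$ as $\rho\to0$. Hence $V(c,y)\le w$.

*Step 2: smoothing.* Fix $K$ with $W_K(y)>v$. Let $W_K$ be differentiable at $x$, with gradient $p$. Running a constant control $\nu$ from $x$ for a short time shows that $-\langle p,g_\nu(x)\rangle\le\mathrm{KL}(\nu)$. The equality case of (3) then gives $H(x,p)\le0$. By Rademacher's theorem, this holds for almost every $x$.

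Let $\psi$ be a mollification of $W_K$ at scale $\omega$. Then $|\psi-W_K|\le K\omega$. The convexity and Lipschitz properties of $H$ give $H(x,\nabla\psi(x))\le LK\omega$ everywhere. For $\phi=(1-\theta)\psi+\theta\phi_0$ we obtain
$$H(x,\nabla\phi(x))\le LK\omega-\theta\|\nabla f(x)\|^2/(2\sigma^2).$$
Choose $\theta>0$ with $(1-\theta)W_K(y)+\theta(\phi_0(y)-\phi_0(c))>v$. Then take $\rho$ small, and finally $\omega$ small. ∎

### B.3 An upper bound on lingering

**Lemma 5.** *Let $c\in\mathcal C$ and $\theta\in(0,1)$. There are $r,\bar\alpha,C>0$ such that, if $\alpha_{j-1}\le\bar\alpha$ and $0\le1/\alpha_l-1/\alpha_{l-1}\le\bar\alpha$ for $j\le l<k$, then*
$$\mathbb P\big(x_j,\dots,x_k\in B_r(c)\mid x_j\big)\le\alpha_{k-1}^{-C}\,e^{-(1-\theta)\Lambda_c(S_k-S_j)}.$$

*Proof.* The claim is trivial for a minimum. Let $c=0$ be a saddle, with Hessian $A$ and noise covariance $\Sigma$. Put $\lambda=(1-\theta/2)\Lambda_c$.

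*Step 1: a quadratic form.* For symmetric $P$, let $\mathcal R(P)=P\Sigma P-PA-AP$. For each $x$, the quantity $\langle x,\mathcal R(P)x\rangle$ is convex in $P$.

Let $A_u$ and $\Sigma_u$ be the compressions of $A$ and $\Sigma$ to the negative eigenspace of $A$. The positive definite matrix $\Gamma=\int_0^\infty e^{sA_u}\Sigma_ue^{sA_u}ds$ solves $A_u\Gamma+\Gamma A_u=-\Sigma_u$. Let $P_0$ equal $-\Gamma^{-1}$ on that eigenspace and zero on its orthogonal complement. Then
$$\mathcal R(P_0)=0,\qquad \tfrac12\operatorname{tr}(P_0\Sigma)=\operatorname{tr}A_u=-\Lambda_c.$$
Since $\Sigma\preceq\sigma^2I$, we also have $\mathcal R(A/\sigma^2)\preceq-A^2/\sigma^2\prec0$. A proper convex combination $P$ of $P_0$ and $A/\sigma^2$, close to $P_0$, therefore satisfies $\mathcal R(P)\prec0$ and $\frac12\operatorname{tr}(P\Sigma)<-\lambda$.

*Step 2: one iteration.* Put $q(x)=\frac12\langle x,Px\rangle$ and
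$$\Delta=\frac{q(x-\alpha g)-q(x)}\alpha=-\langle Px,g\rangle+\tfrac\alpha2\langle g,Pg\rangle.$$
We have $|\Delta|\le C(\|x\|+\alpha)(1+\|g\|^2)$. As $(x,\alpha)\to0$, a Taylor expansion gives
$$\mathbb Ee^\Delta=1+\tfrac12\langle x,\mathcal R(P)x\rangle+\tfrac\alpha2\operatorname{tr}(P\Sigma)+o(\|x\|^2+\alpha).$$
Hence $\log\mathbb Ee^\Delta\le-\lambda\alpha-2\delta\|x\|^2$ for $\|x\|<r$ and $\alpha\le\bar\alpha$, if $r$ and $\bar\alpha$ are small.

Let $Y_l=q(x_l)/\alpha_{l-1}$. For small $\bar\alpha$, we have $|q(x_l)/\alpha_l-Y_l|\le\delta\|x_l\|^2$. Also $\alpha_l|Y_l|\le C\|x_l\|^2$. So, for every small $\eta>0$, on the event $\{x_l\in B_r(0)\}$,
$$\log\mathbb E[e^{Y_{l+1}}\mid x_l]\le Y_l-\lambda\alpha_l(1+\eta|Y_l|).$$

*Step 3: reducing the range of $Y_l$.* Define
$$\chi(y)=(1-\eta)\int_0^y\frac{du}{1+\eta|u|}.$$
Since $\chi'\le1-\eta$ and $|\chi''|\le\eta\chi'$, we have $\chi''+(\chi')^2\le\chi'$. This means that the increasing map $w\mapsto e^{\chi(\log w)}$ is concave. On $\{x_l\in B_r(0)\}$, Jensen's inequality gives
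$$\log\mathbb E[e^{\chi(Y_{l+1})}\mid x_l]\le\chi\big(Y_l-\lambda\alpha_l(1+\eta|Y_l|)\big)\le\chi(Y_l)-\frac{(1-\eta)\lambda\alpha_l}{1+\eta\lambda\alpha_l}.$$
For small $\eta$, the last fraction is at least $(1-\theta)\Lambda_c\alpha_l$. Inside the ball, $|\chi(Y_l)|\le C\log(1/\alpha_{k-1})$ for $j\le l\le k$. Iterating proves the claim. ∎

### B.4 A general upper bound

In the next proposition, the schedule and all quantities other than $K\ge1$, $w_0$, $\mu$ and $w(c)$ may depend on $t$. The number $w_k(c)$ is a candidate lower bound on the cost of being near $c$ at iteration $k$.

**Proposition 6.** *Let an index $t_0<t$, a scale $n$, and numbers $\mu_k$ and $w_k(c)$ be given. Suppose the following hold for large $t$, for $t_0\le j\le k\le t$ and for $c,c'\in\mathcal C$.*

- *(i) We have $n/\log t\to\infty$, $S_t-S_{t_0}\to\infty$, $\alpha_{t_0-1}\to0$ and $\alpha_t\ge1/t$. Also, $0\le1/\alpha_k-1/\alpha_{k-1}\to0$ uniformly in $k$.*
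- *(ii) For each $M$ there is $R$ such that $\mathbb P(f(x_{t_0})>R)\le e^{-Mn}$ eventually.*
- *(iii) We have $n/K\le\mu_k\le\min\{1/\alpha_k,Kn\}$, $0\le w_k(c)\le Kn$ and $w_{t_0}(c)\le w_0n$.*
- *(iv) We have $w_k(c)-w_j(c)\le\Lambda_c(S_k-S_j)$ and $w_k(c)\le w_k(c')+\mu_kV(c',c)$.*
- *(v) For each $T$, $\mu_k/n\to\mu$ and $w_k(c)/n\to w(c)$, uniformly over $k$ with $S_t-S_k\le T$.*

*Then, for every closed set $F$,*
$$\limsup_{t\to\infty}\frac1n\log\mathbb P(x_t\in F)\le w_0-\inf_{y\in F}\min_{c\in\mathcal C}\{w(c)+\mu V(c,y)\}.$$

*Proof.* By (ii), it suffices to prove the bound conditionally on $x_{t_0}$, uniformly over $f(x_{t_0})\le R$, for each $R$. All probabilities below are conditional in this sense. Put $\mu_\star=n/K$. Inequality (4) with $\lambda=\mu_\star/C_1$ shows that $x_t$ is exponentially tight at scale $n$. By a covering argument, it is enough to bound the probability of a small ball around each point $y$.

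*Step 1: making (iv) strict.* Fix $\theta\in(0,1)$. Take $r$ as in Lemma 5, small enough that the balls $\overline B_r(c)$ are disjoint. Let $\zeta_c$ be smooth, equal to $0$ on $B_{r/2}(c)$ and to $1$ off $B_r(c)$. By (2) and compactness, for some $\delta_0>0$ each function $\phi_c=\phi_0-\delta_0\zeta_c$ satisfies
$$H(x,\nabla\phi_c(x))\le-\|\nabla f(x)\|^2/(4\sigma^2)\qquad\text{for all }x.$$
Thus $\phi_c$ is a $\rho$-test function for every $\rho$. Lemma 1(3) gives $V(c',c)\ge\phi_0(c)-\phi_0(c')+\delta_0$ for $c'\ne c$.

Set $\tilde w_k(c)=(1-\theta)w_k(c)+\theta\mu_\star\phi_0(c)$. For $c'\ne c$, we get
$$\tilde w_k(c)-\tilde w_k(c')\le\mu_kV(c',c)-\theta\delta_0\mu_\star.$$
By (iii), there are real numbers $v(c',c)<V(c',c)$ and $\delta_1>0$ such that
$$\tilde w_k(c)-\tilde w_k(c')\le\mu_kv(c',c)-\delta_1n,\qquad \tilde w_k(c)-\tilde w_j(c)\le(1-\theta)\Lambda_c(S_k-S_j).\tag{5}$$

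Fix also real numbers $v_c<V(c,y)$. Choose $\rho<r/2$ so that Lemma 4 applies to all the numbers $v(c',c)$ and $v_c$, and so that $\phi_0$ oscillates by at most $\delta_0/2$ on each $B_\rho(c)$.

*Step 2: visits to critical points.* Let $p_k(c)=\mathbb P(x_k\in B_\rho(c))$ and $Z=\max_{k,c}e^{\tilde w_k(c)}p_k(c)$.

On the event $\{x_k\in B_\rho(c)\}$, let $j\ge t_0$ be the smallest index such that $x_j\in B_\rho(c)$ and $x_j,\dots,x_k\in B_r(c)$. For each fixed value of $j$, Lemma 5 bounds the conditional probability of this final stretch by $t^Ce^{-(1-\theta)\Lambda_c(S_k-S_j)}$. Let $i$ be the last index in $[t_0,j)$ with $x_i\in\mathcal N_\rho$. There are three cases.

(a) *No such index exists.* Then $E_{t_0j}$ occurs. By Lemma 3 for $\phi_0$, its probability is at most
$$\min\big\{1,\ Ce^{\mu_\star(R/\sigma^2-\delta(S_j-S_{t_0}))}\big\}\le C'e^{-\Lambda_c(S_j-S_{t_0})}.$$

(b) *We have $x_i\in B_\rho(c')$ with $c'\ne c$.* By Lemmas 3 and 4, the conditional probability of the excursion from $i$ to $j$ is at most
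$$C\exp\big(-\mu_iv(c',c)-\delta\mu_i(S_j-S_i)\big).$$

(c) *We have $x_i\in B_\rho(c)$.* By the minimality of $j$, some $l\in(i,j)$ has $x_l\notin B_r(c)$, so that $\phi_c(x_l)=\phi_0(x_l)-\delta_0$. Apply Lemma 3 to $\phi_0$ on $[i,l]$ and to $\phi_c$ on $[l,j]$. For fixed $l$, the conditional probability of the excursion is at most
$$C\exp\big(-\mu_\star\delta_0/2-\delta\mu_\star(S_j-S_i)\big).$$

For large $t$ we have $\delta\mu_\star\ge\Lambda_c$. Multiply these bounds using the Markov property, sum over the $O(t^3)$ choices of indices, and use (5). For some $\delta_2>0$, this gives
$$Z\le t^Ce^{\max_c\tilde w_{t_0}(c)}+t^Ce^{-\delta_2n}Z.$$
Since $n/\log t\to\infty$, the last term is eventually at most $Z/2$. Therefore
$$p_k(c)\le2t^C\exp\big(-w_k(c)+(w_0+C_2\theta)n\big),\tag{6}$$
where $C_2$ depends only on $K$ and the critical values of $\phi_0$.

*Step 3: the last excursion.* Let $i$ be the last index in $[t_0,t]$ with $x_i\in\mathcal N_\rho$, or $i=t_0$ if there is none. In either case $f(x_i)$ is bounded. Given $M$, Lemma 3 for $\phi_0$ shows that $S_t-S_i>T$ has probability at most $e^{-Mn}$, if $T$ is large. By (i), this covers the case of no visit. Lemmas 3 and 4 then give
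$$\mathbb P(x_t\in B_\rho(y))\le e^{-Mn}+C\sum_{c\in\mathcal C}\ \sum_{i:\,S_t-S_i\le T}p_i(c)\,e^{-\mu_iv_c}.$$
Insert (6) and use (v). The claim follows because $M$, $\theta$ and $v_c<V(c,y)$ are arbitrary. ∎

### B.5 Lower bounds

For $s\ge0$, let $k(s)=\min\{k:S_k\ge s\}$. In the next two lemmas, "small steps" means that all step-sizes involved are below a threshold depending only on the instance and the stated parameters. No monotonicity is assumed.

**Lemma 7.**

1. *Fix $M,\rho>0$, and let $\|x_i\|\le M$ and $S_j-S_i\le M$. For small steps with maximum $\bar\alpha$, with conditional probability at least $1-2de^{-\delta/\bar\alpha}$, each $x_k$ with $i\le k\le j$ is within $\rho$ of the gradient flow from $x_i$ at time $S_k-S_i$.*
2. *Fix $m\in\mathcal M$ and a small $r>0$. For small steps and $x_i\in B_{r/2}(m)$,*
$$\mathbb P\big(x_i,\dots,x_j\in B_r(m)\mid x_i\big)\ge1-2d\sum_{k=i}^{j-1}e^{-\delta/\alpha_k}.$$
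3. *Fix $c,y$ with $V(c,y)<\infty$, and $\eta,\rho>0$. There are $r,T>0$ and a step function $\ell\ge0$, vanishing off $[0,T)$ and with $\int\ell\le V(c,y)+\eta$, such that the following holds. If $x_{k(s)}\in B_r(c)$, and both the steps and $S_{k(s)}-s$ are small, then*
$$\mathbb P\big(x_{k(s+T)}\in B_\rho(y)\mid x_{k(s)}\big)\ge\tfrac14\exp\Big(-\sum_k\ell(S_k-s)\Big).$$

*Proof.* Take a control $\nu$ of duration $T$, and let $\gamma$ be its trajectory from $x_i$, where $i=k(s)$. Put $\gamma^k=\gamma_{\min\{S_k-s,T\}}$. Under a new measure $\mathbb Q$, draw $\xi_k\sim\nu_{S_k-s}$ independently for $i\le k<k(s+T)$.

The Euler errors of $\gamma$ sum to $O(\bar\alpha)$, where $\bar\alpha$ bounds the steps and $S_i-s$. Since $g(\cdot,\xi)$ is $L$-Lipschitz, Gronwall's inequality gives
$$\max_k\|x_k-\gamma^k\|\le C\bar\alpha+C\max_k\Big\|\sum_{l=i}^{k-1}\alpha_l\big(g(\gamma^l,\xi_l)-g_{\nu_{S_l-s}}(\gamma^l)\big)\Big\|.$$
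Under $\mathbb Q$, the summands are independent and centred, with total variance $O(\bar\alpha)$. The constants depend only on bounds for $\|x_i\|$, $T$, $\sup_s\mathrm{KL}(\nu_s)$ and the number of pieces of the control.

For $\nu\equiv\mathcal D$, the sub-Gaussian maximal inequality in each coordinate gives part 1.

For part 2, cut the clock into blocks of length in $[1,2]$, the last one possibly shorter. Near $m$, the flow never increases the distance to $m$, and it contracts this distance by a fixed factor over each full block. Apply part 1 to each block with a small $\rho$, and take a union bound.

For part 3, fix a small $\eta'\in(0,1)$ and take the radius $r$ from Lemma 1(1) for $\eta'$. Choose a trajectory from $B_r(c)$ to $B_{\rho/2}(y)$ with action at most $V(c,y)+\eta'$. Precede it by a unit-time control from $x_i$ to its starting point. The entropy of the combined control is bounded by a step function $\ell'$ that does not depend on $x_i$, with $\int\ell'\le V(c,y)+2\eta'$.

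By Kolmogorov's inequality, the target event $E$ has $\mathbb Q(E)\ge1/(1+\eta')$ for small steps. Now use the standard inequality
$$\log\mathbb P(E)\ge-\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2}{\mathbb Q(E)},$$
and set $\ell=(1+\eta')\ell'$. ∎

**Lemma 8.** *There is $\epsilon_0>0$ with the following property. For every $c\in\mathcal S$, $\eta>0$ and small $r>0$, there are $T,\delta>0$ such that, if the steps are small, $S_j-S_i\ge T$, and the law of $x_i$ dominates $\pi$ times Lebesgue measure on $B_{2r}(c)$, then*
$$\min\Big\{\mathbb P\big(x_j\in B_{2r}(c)\big),\ \mathbb P\big(\|\nabla f(x_j)\|^2>\epsilon_0\big)\Big\}\ge\delta\pi\,e^{-(\Lambda_c+\eta)(S_j-S_i)}.$$

*Proof.* Let $c=0$ and $A=\nabla^2f(0)$. Write $x=(u,v)$ along the negative and positive eigenspaces of $A$, and let $Q_r=\{\|u\|\le r,\ \|v\|\le r\}\subset B_{2r}(0)$. Define $\vartheta>1$ by $\vartheta^2=\exp(\min_l|\lambda_l(A)|)$. Fix $\omega_0>0$ with
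$$\vartheta^2-2\omega_0\ge\vartheta,\qquad\vartheta^{-2}+2\omega_0\le1.$$

Cut the iterations from $i$ to $j$ into blocks with clock lengths $\tau\in[1,3]$. The SGD maps in a block compose to a random $C^1$ map, which we write as $e^{-\tau A}x+W(x)$. Call the block *$(r,\omega)$-good* if $\|DW\|\le\omega$ and $\|W\|\le2\omega r$ on $Q_r$.

*Step 1: for each $\omega\in(0,\omega_0]$ and each small fixed $r$, a block is good with probability tending to one as its maximal step $\bar\alpha$ tends to zero.*

By Lemma 7(1), with probability tending to one the orbit of $0$ stays within $\omega r/2$ of $0$. All orbits from $Q_r$ then stay in $B_{r'}(0)$, where $r'=3e^{3L}r$. In that case, the Jacobian of the block map differs from the ordered product $\Pi=\prod_k(I-\alpha_kDg(0,\xi_k))$ by at most
$$e^{3L}\sum_k\alpha_k\sup_{\|x\|\le r'}\|Dg(x,\xi_k)-Dg(0,\xi_k)\|.$$
This expression has variance $O(\bar\alpha)$. By dominated convergence, its mean is below $\omega/2$ for small $r$.

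The matrix $\Pi$ has mean $\prod_k(I-\alpha_kA)=e^{-\tau A}+O(\bar\alpha)$. Changing $\xi_k$ changes $\Pi$ by $O(\alpha_k)$, so its entries have variance $O(\bar\alpha)$ by the Efron–Stein inequality. This gives the bound on $DW$. Together with $\|W(0)\|\le\omega r/2$, it gives the bound on $W$.

*Step 2: the effect of a good block.* Let $\varphi:\{\|u\|\le r\}\to\{\|v\|\le r\}$ be $1$-Lipschitz. On the graph of $\varphi$, the $u$-component of the block map is
$$\Phi(u)=e^{-\tau A}u+W^u(u,\varphi(u)).$$
The second term is $2\omega$-Lipschitz and bounded by $2\omega r$. For $\|u'\|\le\vartheta r$, the map $u\mapsto e^{\tau A}(u'-W^u(u,\varphi(u)))$ is therefore a contraction of $\{\|u\|\le r\}$ into itself. So the image of $\Phi$ contains $\{\|u'\|\le\vartheta r\}$.

Moreover, $\Phi$ expands distances, while the new $v$-component is $1$-Lipschitz in $u$ and bounded by $r$. Hence, for any $\tilde r\in[r,\vartheta r]$, the image of the graph contains a graph of the same kind in $Q_{\tilde r}$. Finally, $\Phi$ is $e^{-\tau A}$ composed with a $(1+2\omega)$-Lipschitz map. It multiplies $u$-volume by at most $e^{\Lambda_c\tau}(1+2\omega)^d$.

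*Step 3: iteration.* Choose $\omega\le\omega_0$ with $(1+2\omega)^d\le e^{\eta/2}$, and let $r$ be small. For small steps, each block is good with probability at least $e^{-\eta/2}$. The blocks are independent of each other and of $x_i$, and there are at most $S_j-S_i$ of them.

Suppose all blocks are good. Apply Step 2 repeatedly with $\tilde r=r$, starting from each flat graph $\varphi\equiv v$. By Fubini's theorem, the starting points in $Q_r$ that end in $Q_r$ have volume at least $\delta e^{-(\Lambda_c+\eta/2)(S_j-S_i)}$. This proves the first bound.

For the second bound, fix $\bar r$ such that Step 1 holds with $\omega_0$ for all radii up to $\bar r$, and $Q_{\bar r}$ contains no other critical point. This choice does not depend on $\eta$ or $r$. During the last $\lceil\log_\vartheta(\bar r/r)\rceil$ blocks, use the tolerance $\omega_0$ and let the radius grow from $r$ to $\bar r$. This is possible for large $T$, and it changes only $\delta$.

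The same volume bound then holds for the starting points that end in $Q_{\bar r}\cap\{\|u\|\ge\bar r/2\}$. Take $\epsilon_0$ below the minimum of $\|\nabla f\|^2$ on this set, for every saddle. ∎

By Lemma 1(1), we may decrease $\epsilon_0$ so that $U(\epsilon_0)<\infty$.

**Lemma 9.** *Under Assumption 4 there is $C_3$ such that the following holds for all $c\in\mathcal C$ and $r\in(0,1]$. If $x_i\in B_r(c)$ and $\tau=S_j-S_i\in[r,3r]$, then the conditional law of $x_j$ dominates $e^{-C_3(j-i)}$ times Lebesgue measure on $B_{2r}(c)$.*

*Proof.* For some $\pi>0$ and all $x\in B_{13}(c)$, the law of $-g(x,\xi)$ dominates $\pi$ times Lebesgue measure on $B_4(0)$. Paths with velocities in $B_4(0)$ stay in $B_{13}(c)$. So the law of $x_j-x_i$ dominates the image, under $(v_k)\mapsto\sum_k\alpha_kv_k$, of $\pi^{j-i}$ times Lebesgue measure on $B_4(0)^{j-i}$.

To bound the density of this image at $y-x_i$, where $y\in B_{2r}(c)$, restrict each $v_k$ to $B_1((y-x_i)/\tau)\subset B_4(0)$. The density is then at least $(\pi|B_1(0)|)^{j-i}$ times the density at $0$ of $\sum_k\alpha_kX_k$, where the $X_k$ are independent and uniform on $B_1(0)$. The latter density is symmetric, log-concave and supported in $B_3(0)$. Its value at $0$ is therefore at least $1/|B_3(0)|$. ∎

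## Appendix C. Proof of Theorem 1 and Corollary 1

By Lemma 1(2), both rate functions are lower semi-continuous. Recall that $S_t\sim at^{1-\beta}/(1-\beta)$.

**Upper bounds.** Apply Proposition 6 with $t_0=\lceil\tau t\rceil$, for a small $\tau>0$. Condition (i) is immediate, and (ii) is Lemma 2(2). In each case below, (iii) holds for large $K$, with $w_0\to0$ as $\tau\to0$. Condition (v) holds because $S_t-S_k\le T$ forces $k/t\to1$.

*Case $\beta<1/2$.* Fix $M>0$ and take
$$n=t^\beta,\qquad\mu_k=1/\alpha_k,\qquad w_k(c)=(k+1)^\beta\min\{I(c),M\}.$$
The first inequality in (iv) holds because $w_k$ vanishes on $\mathcal M$, while its increments are $O(k^{\beta-1})=o(\alpha_k)$. The second follows from the triangle inequality. That inequality also gives $w(c)+\mu V(c,y)\ge\min\{I(y),M\}$. Let $\tau\to0$ and then $M\to\infty$.

*Case $\beta=1/2$.* Take
$$n=\sqrt t,\qquad\mu_k=\frac{S_k}{2a^2},\qquad w_k(c)=\frac{S_k}{2a}\,I(c).$$
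Here $\mu_k\le1/\alpha_k$, since $S_k\le2a\sqrt k$. Condition (iv) follows from $I(c)\le2a\Lambda_c$ and $I(c)\le I(c')+V(c',c)/a$. Finally, $w(c)+\mu V(c,y)=I(c)+V(c,y)/a\ge I(y)$. Let $\tau\to0$.

*Case $\beta>1/2$.* Take
$$n=S_t,\qquad\mu_k=Kn,\qquad w_k(c)=\Lambda_\star S_k\,\mathbf 1_{\{c\in\mathcal S\}}.$$
For large $t$ we have $\mu_k\le1/\alpha_k$. By Lemma 1(3), condition (iv) holds for large $K$. Increasing $K$ if necessary, the same lemma gives $KV(m,y)\ge\Lambda_\star$ for all $m\in\mathcal M$ and all $y$ with $\|\nabla f(y)\|^2\ge\epsilon$. Letting $\tau\to0$ yields $\limsup_tS_t^{-1}\log P_t(\epsilon)\le-\Lambda_\star$.

**Lower bounds.** Since $\alpha_kL<1$, each map $x\mapsto x-\alpha_kg(x,\xi_k)$ is a $2$-Lipschitz bijection with a Lipschitz inverse. The preimage of a Borel subset $D$ of a fixed ball has volume at least $2^{-d}|D|$. On an event of the form $\{\|g(0,\xi_k)\|\le C\}$, it lies in another fixed ball. By induction from Assumption 1, the law of each $x_k$ dominates a positive multiple of Lebesgue measure on every bounded set.

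We may therefore start Lemmas 7(2) and 8 at a large fixed index. Note that $\sum_ke^{-\delta/\alpha_k}<\infty$. For all $r,\eta>0$ and all large $j$, we obtain
$$\mathbb P(x_j\in B_r(m))\ge\delta\quad(m\in\mathcal M),\qquad\mathbb P(x_j\in B_r(c))\ge\delta e^{-(\Lambda_c+\eta)S_j}\quad(c\in\mathcal S).\tag{7}$$
Lemma 8 also gives, for every $\beta$ and every $\epsilon<\epsilon_0$,
$$\liminf_{t\to\infty}S_t^{-1}\log P_t(\epsilon)\ge-\Lambda_\star.\tag{8}$$
This completes part 3.

Now let $V(c,y)<\infty$, and apply Lemma 7(3) with $s=S_t-T$. A Riemann sum estimate gives
$$\sum_k\ell(S_k-s)\le\frac1{\alpha_t}\sum_k\alpha_k\ell(S_k-s)\le\frac{V(c,y)+\eta+o(1)}{\alpha_t}.$$
Combining this with (7) at $j=k(s)$, we get for large $t$
$$-\log\mathbb P(x_t\in B_\rho(y))\le(\Lambda_c+\eta)S_t\,\mathbf 1_{\{c\in\mathcal S\}}+\frac{V(c,y)+2\eta}{\alpha_t}.$$
Minimize over $c\in\mathcal M$ if $\beta<1/2$, and over $c\in\mathcal C$ if $\beta=1/2$. Letting $\eta\to0$ gives the LDP lower bounds. ∎

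**Proof of Corollary 1.** By Lemma 1(3) and the choice of $\epsilon_0$, we have $0<U(\epsilon)<\infty$. For $\beta>1/2$, the claim is then part 3.

For $\beta\le1/2$, apply the LDP upper bound to $\{\|\nabla f\|^2\ge\epsilon\}$. On this set, $V(m,\cdot)\ge U(\epsilon')$ for every $m\in\mathcal M$ and every $\epsilon'<\epsilon$. When $\beta=1/2$, each saddle term in $I$ is at least $2a\Lambda_\star$. Continuity of $U$ at $\epsilon$ gives the required upper bound. The matching lower bound follows from (8) and the LDP lower bound on $\{\|\nabla f\|^2>\epsilon\}$. ∎

## Appendix D. Proof of Theorem 2

### D.1 The schedule (1) attains the exponent

Let $t_1$ be the first index with $u_{t_1}=0$. Since $h$ is monotone and the steps are at most $1/L$, a Riemann sum estimate gives
$$t_1-1=\sum_{k<t_1}\alpha_k\big(L+Nh(u_k)\big)=N^2\int_0^\infty h(u)\,du+O(N)=t-2t^{3/4}+O(\sqrt t).$$
In the second half of the cooldown we thus have $1/\alpha_k\asymp t^{5/8}$, which is much larger than $N$. That half has clock length of order $t^{1/8}$.

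Apply Proposition 6 with $n=N$ and $t_0=k(\tau N)$, for a small $\tau>0$. Just below $1/\Lambda_\star$, we have $h(u)=a'(1/\Lambda_\star-u)$ for some $a'>0$. So, up to $t_0$, the schedule solves $1/\alpha_k=L+a'S_k$. This recursion does not involve $t$, and it gives $\alpha_k\sim(2a'k)^{-1/2}$. Hence $t_0\asymp t$, and Lemma 2(2) gives (ii). The increments of $1/\alpha_k$ are $O(\alpha_{k-1})$ before $t_1$ and $t^{-1/8}$ afterwards, so (i) holds.

For a large constant $K\ge h(0)$, put
$$\mu_k=\min\{1/\alpha_k,KN\},\qquad w_k(c)=\max_{c'\in\mathcal S}\big(N(1-\Lambda_{c'}u_k)-\mu_kV(c,c')\big)_+.$$
For large $t$ we have $\mu_k\ge Nh(u_k)$. In the cooldown, this follows from $Nh(u_{t_1-1})=Nh(0)-o(1)$. By the definition of $h$, $w_k$ therefore vanishes on $\mathcal M$.

For a saddle $c$, the terms with $\Lambda_{c'}>\Lambda_c$ are dominated by the term $c'=c$. Since $\mu_k$ is non-decreasing, each remaining term grows by at most $\Lambda_c(S_k-S_j)$ between $j$ and $k$. This proves the first inequality in (iv). The second follows from the triangle inequality.

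Condition (iii) holds with $w_0=2\Lambda_\star\tau$, because $w_{t_0}(c)\le N(1-\Lambda_\star u_{t_0})=\Lambda_\star S_{t_0}$. Condition (v) holds with $\mu=K$ and $w(c)=\mathbf 1_{\{c\in\mathcal S\}}$.

By Lemma 1(3), for large $K$ we have $KV(m,y)\ge1$ whenever $m\in\mathcal M$ and $\|\nabla f(y)\|^2\ge\epsilon$. Proposition 6 gives
$$\limsup_{t\to\infty}\frac1N\log P_t(\epsilon)\le2\Lambda_\star\tau-1.$$
Let $\tau\to0$, and recall that $N\sim\kappa\sqrt t$.

### D.2 No schedule does better

Fix $\eta>0$, $\epsilon\in(0,\epsilon_0)$ and any schedule in $(0,1/L]$. All constants below, including the threshold on $t$, are independent of the schedule.

*Step 1: the last large step.* Let $i$ be the smallest index such that $\alpha_k\le1/\log^2t$ for all $i\le k<t$. We claim that, on any fixed bounded set, the law of $x_i$ dominates $e^{-C\log^6t}$ times Lebesgue measure.

For $i=1$, this is Assumption 1. Otherwise $\alpha_{i-1}>1/\log^2t$. By Lemma 2(3), $\|x_{i-1}\|\le C\log t$ with probability at least $1/2$. From such a point, any point of the bounded set is reached by a noise vector of norm $O(\log^3t)$. Assumption 4 gives the claim.

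For large $t$, all steps from $i$ onward are small enough for Lemmas 7 and 8. Let $\bar u=S_t-S_i$ be the remaining clock.

*Step 2: starting at a saddle.* We claim that
$$-\log P_t(\epsilon)\le C\log^6t+(\Lambda_\star+\eta)\bar u.\tag{9}$$
If $\bar u$ exceeds the constant $T$ of Lemma 8, this follows from that lemma and Step 1.

Otherwise, fix a ball $B_\rho(y)$ on which $\|\nabla f\|^2>\epsilon$. The points whose gradient flow lies in $B_{\rho/2}(y)$ at time $\bar u$ include a ball of radius $e^{-LT}\rho/2$, inside a fixed bounded set. Then (9) follows from Step 1 and Lemma 7(1).

*Step 3: climbing to a saddle later.* Fix $c\in\mathcal S$, and take $m\in\mathcal M$ with $V(m,c)=V_c$. Choose $r$ small enough for Lemmas 8 and 9, with $2C_3r\le\eta/2$. Apply Lemma 7(3) from $m$ to $B_r(c)$ with accuracy $\eta/2$, and let $T_c$ be the resulting duration. Extend its step function by the value $C_3$ on $[T_c,T_c+2r)$, and call the result $\ell_c$. Then $\int\ell_c\le V_c+\eta$.

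Let $T$ be a constant so large that, for every saddle, $T-T_c-3r$ exceeds the time required by Lemma 8. For $u\in[T,\bar u]$, put $s=S_t-u$ and consider the following way to fail.

1. The iterate $x_i$ lands near $m$, and the run stays there until $k(s)$. By Step 1 and Lemma 7(2), this has probability at least $e^{-C\log^6t}$, since $te^{-\delta\log^2t}\to0$.
2. The run reaches $B_r(c)$ at $k(s+T_c)$, as in Lemma 7(3).
3. Its law spreads over $B_{2r}(c)$ at $k(s+T_c+2r)$, as in Lemma 9.
4. It lingers at $c$ and ends with $\|\nabla f(x_t)\|^2>\epsilon_0$, as in Lemma 8.

By the Markov property, for all $c\in\mathcal S$ and $u\in[T,\bar u]$,
$$-\log P_t(\epsilon)\le C\log^6t+\sum_{k<t}\ell_c(u-S_t+S_k)+(\Lambda_c+\eta)u.\tag{10}$$

*Step 4: counting iterations.* Let $J=-\log P_t(\epsilon)-C\log^6t$, where $C$ is large enough for both (9) and (10). We may assume that $J>0$. Define
$$h_\eta(u)=\max_{c\in\mathcal S}\frac{(1-(\Lambda_c+\eta)u)_+}{V_c+\eta}.$$
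By (9), $\bar u\ge J/(\Lambda_\star+\eta)$. Split $[0,J/(\Lambda_\star+\eta)]$ into at most $|\mathcal S|$ intervals, on each of which one saddle $c$ attains the maximum in $h_\eta(u/J)$. Remove the first $T$ units of each interval. For every remaining $u$, inequality (10) gives
$$J\,h_\eta(u/J)\le\sum_{k<t}\frac{\ell_c(u-S_t+S_k)}{V_c+\eta}.$$

Integrate over the remaining values of $u$. The $k$-th term vanishes unless $u\in[S_t-S_k,\,S_t-S_k+T)$. This window meets at most one of the shortened intervals, so each $k$ contributes at most $1$. Therefore
$$t\ge J^2\int_0^\infty h_\eta(u)\,du-|\mathcal S|\,T\,h_\eta(0)\,J.$$
Solving for $J$ gives, uniformly over all schedules,
$$-\log P_t(\epsilon)\le\Big(\int_0^\infty h_\eta(u)\,du\Big)^{-1/2}\sqrt t+O(\log^6t).$$
As $\eta\to0$, the coefficient of $\sqrt t$ tends to $\kappa$. Together with Appendix D.1, this proves Theorem 2. ∎
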